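# Translations From LTL with Past to LDBA and DPA, Doubly Exponential Only in the Until Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give on-the-fly translations from linear temporal logic with past to limit-deterministic Büchi automata (LDBA) and deterministic parity automata (DPA). They are doubly exponential in a single parameter, the *width*: the largest number of until subformulae lying properly inside one until subformula, where F and G count as untils. Past and next operators cost a single exponential, however they are nested. A formula of width $k$ with $n$ distinct atomic and temporal subformulae has an LDBA with $2^{O(n^2+n2^k)}$ states and a DPA with $2^{O(n^2+n2^k\log n)}$ states. Both bounds are tight for $n\ge16(k+1)$, when negation and the number of variables are unrestricted. For formulae in negation normal form, the tight LDBA bound in that range is $2^{\Theta(n^2+n2^k/\sqrt{k+1})}$, again with no restriction on the number of variables.

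## 1 Introduction

Reactive synthesis and probabilistic verification usually start by turning a temporal specification into an automaton that is deterministic, or deterministic in the limit. For linear temporal logic (LTL), doubly exponential translations are known for both targets [6, 7, 8, 18], and the double exponential cannot be avoided [13, 18].

For LTL with past (pLTL), the classical route passes through a non-deterministic Büchi automaton, which is then semi-determinized [5] or determinized [17]. Lidell and Piterman [14] recently gave an incremental translation to LDBA, and from there to DPA, building on Azzopardi et al. [2]. Their main theorem bounds the number of states by $2^{2^{O(n)}}$ for formulae of size $n$. Every subformula contributes to the upper exponent, and one component of their automaton has an entry for each *set* of past subformulae.

In this paper we determine which subformulae need to contribute. Let the *width* of a formula be the largest number of until subformulae lying properly inside one until subformula. Here all of $\mathsf U,\mathsf W,\mathsf M,\mathsf R,\mathsf F,\mathsf G$ count as untils. For example, any Boolean combination of formulae $\mathsf G(\psi\to\mathsf F\xi)$ has width one, provided $\psi$ and $\xi$ use only Boolean, past and next operators. For formulae of size at most $n$ and width at most $k$ we obtain the following bounds (Theorem 4).

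| Formulae | Automata | Logarithm of the worst-case number of states |
|---|---|---|
| arbitrary | LDBA | $\Theta(n^2+n2^k)$ |
| negation normal form | LDBA | $\Theta(n^2+n2^k/\sqrt{k+1})$ |
| arbitrary | DPA | $\Theta(n^2+n2^k\log n)$ |

Size counts distinct atomic and temporal subformulae, as in [14]. The upper bounds hold for every width. The lower bounds assume $n\ge16(k+1)$ and use a growing number of variables.

Our automata never have more than $2^{O(2^n)}$ states, so the bounds of [14] follow. They are singly exponential whenever the width is logarithmic. We also find the exact cost of the past: at width $k$, each past subformula contributes a factor $2^{2^k}$ in the worst case. In negation normal form, the factor is the number of monotone Boolean functions of $k$ variables.

Singly exponential translations were previously known for various fragments, for example in [1, 4]. In particular, Kini and Viswanathan construct singly exponential LDBA for future formulae with no $\mathsf U$ under a $\mathsf G$ [11], and for a larger fragment [12]. Theorem 2 extends the first of these results, with exponent $O(n^2)$, to arbitrary past operators and to a graded bound for all formulae in negation normal form.

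Our starting point is that the LTL tableau is deterministic when read backwards. Morgenstern and Schneider [16] use this property for determinization. They also split off top-level Boolean structure, and they remove next operators in a special case by delaying the input, as does [4]. We use backward determinism to store each past subformula as a truth table indexed only by the until formulae below it. Other borrowed ideas are credited where they appear.

Section 2 fixes notation, and Section 3 develops the tables. Sections 4 and 5 give the translations to LDBA and DPA. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Infinite Words and ω-automata

For a word $w=\sigma_0\sigma_1\cdots$ we write $w_t$ for the suffix $\sigma_t\sigma_{t+1}\cdots$. Acceptance is state-based.

An *LDBA* is a Büchi automaton with a set $Q_d$ of states, containing all accepting states, such that each state of $Q_d$ has exactly one successor per letter and that successor lies in $Q_d$. It is *initial-deterministic* if each state outside $Q_d$ has exactly one successor outside $Q_d$ per letter. A *DPA* is deterministic, and accepts if the least priority seen infinitely often is even. Logarithms are binary.

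### 2.2 Linear Temporal Logic with Past

Formulae are built from $\top$, $\bot$ and a non-empty set $AP$ of variables, using $\neg,\wedge,\vee$, the future operators $\mathsf X,\mathsf U,\mathsf W$, and the past operators $\mathsf Y,\tilde{\mathsf Y},\mathsf S,\tilde{\mathsf S}$. The semantics is standard [14], and $w\models\varphi$ means $(w,0)\models\varphi$.

The operators $\mathsf W,\tilde{\mathsf Y},\tilde{\mathsf S}$ are the *weak* versions of the *strong* operators $\mathsf U,\mathsf Y,\mathsf S$. Thus $\tilde{\mathsf Y}\psi$ holds at position $0$, while $\psi\,\mathsf W\,\xi$ and $\psi\,\tilde{\mathsf S}\,\xi$ also hold when $\psi$ holds throughout the future and the past, respectively.

We put $\mathsf F\xi=\top\,\mathsf U\,\xi$ and $\mathsf G\psi=\psi\,\mathsf W\,\bot$. Each remaining operator of [14] is likewise an abbreviation with one temporal operator and no negation, such as $\psi\,\mathsf R\,\xi=\xi\,\mathsf W\,(\psi\wedge\xi)$. A formula is in *negation normal form* (NNF) if only variables are negated.

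### 2.3 Measures of Formulae

An *until formula* is one rooted with $\mathsf U$ or $\mathsf W$. It is *binary* if it is not of the form $\mathsf F\xi$ or $\mathsf G\psi$. Identical subformulae are always counted once. For a formula $\varphi$ we use the following notation.

- The *size* $n$ is the number of subformulae that are literals or are rooted with a temporal operator.
- $\mathcal U$ is the set of until subformulae, and $\mathcal P$ is the set of past subformulae of members of $\mathcal U$. Their cardinalities are $u$ and $p$.
- $\mathcal U_\psi$ is the set of until subformulae of $\psi$, and $\kappa(\psi)=|\mathcal U_\psi\setminus\{\psi\}|$.
- The *width* is $k=\max_{\theta\in\mathcal U}\kappa(\theta)$.
- The *binary width* $k^\circ\le k$ is the largest number of binary until formulae lying properly inside one weak until subformula. Empty maxima are $0$.
- $A=a(d+1)$, where $a=|AP|$ and $d$ is the nesting depth of $\mathsf X$.

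In bounds stated in terms of $n$, the set $AP$ consists of the variables of $\varphi$, so that $A\le n^2$. Note that $p+u\le n$, and that $\kappa(\beta)\le k$ for $\beta\in\mathcal P$. If $\mathcal U$ is listed with subformulae first, its $i$-th member has $\kappa\le i-1$. Hence $\sum_{\theta\in\mathcal U}2^{\kappa(\theta)}<2^u$.

Let $M_j$ be the number of monotone Boolean functions of $j$ variables. We use the bounds
$$2^{\binom j{\lfloor j/2\rfloor}}\le M_j\le3^{\binom j{\lfloor j/2\rfloor}},$$
the second of which is due to Hansel [10]. They give $\log M_j=\Theta(2^j/\sqrt{j+1})$.

We put $B_j=M_j$ if $\varphi$ is in NNF, and $B_j=2^{2^j}$ otherwise. In both cases $2\le B_j\le B_{j+1}\le B_j^2$.

## 3 Encoding the Past by Tables

### 3.1 Removing the Next Operator

Introduce $A$ variables $q^i$, for $q\in AP$ and $0\le i\le d$. Given $w$, let $\bar w$ be the word whose letter at $t$ contains $q^i$ iff $q\in\sigma_{t+i}$. Simply distributing $\mathsf X$ would create several shifted copies of an until formula and increase the width. The next lemma keeps only one copy.

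**Lemma 1.** *There is an $\mathsf X$-free formula $\bar\varphi$ such that $w\models\varphi$ iff $\bar w\models\bar\varphi$. It is in NNF if $\varphi$ is, and its width and binary width are at most those of $\varphi$. Its sets $\mathcal U$ and $\mathcal P$ inject into those of $\varphi$ by maps that do not decrease $\kappa$.*

*Proof.* Let $e(\psi)\le d$ be the largest number of operators $\mathsf X$ above an occurrence of $\psi$ in $\varphi$. We define a formula $\psi^i$ for $0\le i\le e(\psi)$. For a variable $q$ it is $q^i$. The superscript commutes with constants and Boolean connectives, and $(\mathsf X\psi)^i=\psi^{i+1}$. For an until formula $\theta=\psi\,\mathsf{op}\,\xi$, a since formula $\beta=\psi\,\mathsf{op}\,\xi$ and a yesterday formula $\gamma=\mathsf{op}\,\psi$, each weak or strong, put
$$
\begin{aligned}
\theta^i&=\psi^i\,\mathsf{op}\,\xi^i\quad(i=e(\theta)), & \theta^i&=\xi^i\vee(\psi^i\wedge\theta^{i+1})&&(i<e(\theta)),\\
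\beta^0&=\psi^0\,\mathsf{op}\,\xi^0, & \beta^i&=\xi^i\vee(\psi^i\wedge\beta^{i-1})&&(i>0),\\
\gamma^0&=\mathsf{op}\,\psi^0, & \gamma^i&=\psi^{i-1}&&(i>0).
\end{aligned}
$$
All right-hand sides are defined, because $e$ does not decrease on passing to an argument, and increases on passing under $\mathsf X$.

We have $(\bar w,t)\models\psi^i$ iff $(w,t+i)\models\psi$. This follows from the one-step expansion laws by structural induction, with an inner induction on $i$ that runs downwards for until and upwards for since. Take $\bar\varphi=\varphi^0$.

The same induction shows that every until subformula of $\psi^i$ is $\theta^{e(\theta)}$ for some $\theta\in\mathcal U_\psi$, and every past subformula of $\psi^i$ is $\beta^0$ for some past subformula $\beta$ of $\psi$. Root operators, the forms $\mathsf F$ and $\mathsf G$, and NNF are all preserved. Choosing one original for each new subformula gives the remaining claims. ∎

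An automaton for $\bar\varphi$ with one initial state yields an automaton for $\varphi$: wait for $d$ letters, and from then on keep the last $d$ letters in a buffer. This multiplies the number of states by at most $2^{ad+1}\le2^A$, and preserves each kind of determinism that we consider.

In the constructions of Sections 3–5 we therefore assume that $\varphi$ is $\mathsf X$-free over $A$ variables. The theorems are stated for the original formula and include the factor $2^A$.

### 3.2 Labellings

Let $\mathcal S$ be the set of all subformulae of members of $\mathcal U$. The *default* $\mathrm{df}(\theta)$ of an until formula is $0$ if it is strong and $1$ if it is weak.

Fix a word $w$, a set $J\subseteq\mathcal U$ and a time $T$. We call $\theta$ *frozen at $s$* if $\theta\in J$ and $s\ge T$. Freezing is needed only in Sections 4.1 and 4.2; in later sections $J=\emptyset$.

A *labelling* assigns bits $\ell_s(\psi)$ to positions $s$ and formulae $\psi\in\mathcal S$, subject to three rules.

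- **(L1)** Variables are evaluated in $\sigma_s$. Constants and Boolean connectives have their usual meaning.
- **(L2)** Each $\beta\in\mathcal P$ has *memory bits* $\mu_s(\beta)$, where $\mu_0(\beta)=1$ iff $\beta$ is weak.
  - If $\beta$ is $\mathsf Y\psi$ or $\tilde{\mathsf Y}\psi$, then $\ell_s(\beta)=\mu_s(\beta)$ and $\mu_{s+1}(\beta)=\ell_s(\psi)$.
  - If $\beta$ is $\psi\,\mathsf S\,\xi$ or $\psi\,\tilde{\mathsf S}\,\xi$, then $\ell_s(\beta)=\mu_{s+1}(\beta)=\ell_s(\xi)\vee(\ell_s(\psi)\wedge\mu_s(\beta))$.
- **(L3)** If $\theta$ is $\psi\,\mathsf U\,\xi$ or $\psi\,\mathsf W\,\xi$, then $\ell_s(\theta)=\mathrm{df}(\theta)$ when $\theta$ is frozen at $s$. Otherwise $\ell_s(\theta)=\ell_s(\xi)\vee(\ell_s(\psi)\wedge\ell_{s+1}(\theta))$.

A memory bit corresponds to the choice between a weak and a strong operator in [2, 14]. A *guess* is a vector $v\in\{0,1\}^{\mathcal U}$.

**Lemma 2.** *For each $t$ and each guess $v$, there is exactly one labelling $\ell^{t,v}$ of the positions below $t$, when $\ell_t(\theta)$ is read as $v_\theta$. The labels of $\psi$, and its memory bits if $\psi\in\mathcal P$, depend only on the coordinates of $v$ in $\mathcal U_\psi$. If $\varphi$ is in NNF, they are monotone in $v$.*

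*Proof.* Use structural induction. Once the arguments of a formula are labelled, (L2) determines a past formula forwards from position $0$, and (L3) determines an until formula $\theta$ backwards from $v_\theta$. In NNF, every rule is monotone in the values that depend on $v$. ∎

Let $g_t(v)$ be the guess $(\ell_t^{t+1,v}(\theta))_{\theta\in\mathcal U}$. By uniqueness,
$$\ell^{t+1,v}\text{ restricted to the positions below }t\text{ is }\ell^{t,g_t(v)}.\tag{1}$$

We also define a labelling $\ell^*$ of all positions, by structural induction. For $\theta\in\mathcal U\setminus J$, apply the semantics of its root operator to the labels of its arguments; the result satisfies (L3). All other labels are forced by the rules. Put $\tau_t=(\ell_t^*(\theta))_{\theta\in\mathcal U}$. Again by uniqueness,
$$\ell^*\text{ restricted to the positions below }t\text{ is }\ell^{t,\tau_t},\qquad g_t(\tau_{t+1})=\tau_t.\tag{2}$$
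For $J=\emptyset$, the labelling $\ell^*$ records the actual truth values, and we call it the *true labelling*.

In a labelling, $\psi\,\mathsf U\,\xi$ has an *event* at $s$ if $\ell_s(\xi)=1$, and $\psi\,\mathsf W\,\xi$ has an event at $s$ if $\ell_s(\psi)=\ell_s(\xi)=0$. Two facts are immediate.

- **(E1)** At an event of an unfrozen $\theta$, its label is $1-\mathrm{df}(\theta)$, whatever its label at the next position.
- **(E2)** If $\theta$ has no event in the true labelling from position $s$ on, then its truth value is $\mathrm{df}(\theta)$ from $s$ on.

Let $E_{t,\theta}(v)=1$ iff $\theta$ has an event at $t$ in $\ell^{t+1,v}$. This depends only on the coordinates in $\mathcal U_\theta\setminus\{\theta\}$.

### 3.3 The Table Automaton

At position $0$, each past formula reduces to a constant or to a positive Boolean combination of its arguments. Hence the truth value of $\varphi$ at $0$ is a function $\Phi(\sigma_0,z)$ of the first letter and of the vector $z$ of truth values of $\mathcal U$ at $0$. In NNF, $\Phi$ is monotone in $z$.

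After $t$ letters, the *table automaton* $\mathcal H$ stores the first letter, if there is one, and the truth tables of the functions
$$b_{t,\beta}(v)=\text{the bit }\mu_t(\beta)\text{ in }\ell^{t,v}\quad(\beta\in\mathcal P),\qquad c_{t,\theta}(v)=\ell_0^{t,v}(\theta)\quad(\theta\in\mathcal U).$$
Initially $b_{0,\beta}$ is constant and $c_{0,\theta}(v)=v_\theta$.

**Lemma 3.** *The state of $\mathcal H$ at time $t$, the letter $\sigma_t$ and the set of formulae frozen at $t$ determine $g_t$, all $E_{t,\theta}$, and the state at time $t+1$. Over all choices of $w$, $J$ and $T$, the number of states is*
$$|\mathcal H|\le2^{A+1}\prod_{\beta\in\mathcal P}B_{\kappa(\beta)}\prod_{\theta\in\mathcal U}B_{\kappa(\theta)}^2.$$

*Proof.* We compute $\ell_t^{t+1,v}$ bottom-up from the rules. The only missing inputs are the bits $\mu_t(\beta)$, which equal $b_{t,\beta}(g_t(v))$ by (1). This lookup needs only the coordinates of $g_t(v)$ in $\mathcal U_\beta$. They are labels of proper subformulae of $\beta$, so they have already been computed.

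This gives $g_t$, $E_{t,\theta}$ and $b_{t+1,\beta}$. By (1), we also have $c_{t+1,\theta}=c_{t,\theta}\circ g_t$.

By Lemma 2, $b_{t,\beta}$ has $\kappa(\beta)$ arguments and $c_{t,\theta}$ has $\kappa(\theta)+1$ arguments, and both are monotone in NNF. The count follows. ∎

## 4 From pLTL to LDBA

### 4.1 Labellings in the Limit

As in [8, 14], the LDBA guesses the limit behavior of the word. Here the guess is the set $J$ of until formulae with finitely many events, together with a time $T$ after their last event. Lemma 4 tells us how to check this guess. Lemma 5 shows that, for the right guess, each check finishes in finite time.

**Lemma 4.** *Suppose that no member of $J$ has an event at a position $s\ge T$ in $\ell^*$, or that none has such an event in the true labelling. Then $\ell^*$ is the true labelling.*

*Proof.* Use structural induction. Only the case $\theta\in J$ needs an argument. The two labellings agree on the arguments of $\theta$, so in neither of them does $\theta$ have an event from $T$ on. By (E2), both give $\theta$ its default from $T$ on. Before $T$, they obey the same backward recurrence. ∎

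**Lemma 5.** *Let $J$ consist of the until formulae with finitely many events in the true labelling, and let all those events precede $T$. For every $r$ and all sufficiently large $t$, every labelling $\ell^{t,v}$ agrees with the true labelling at positions $0,\dots,r$.*

*Proof.* We prove the claim for each formula, and all $r$, by structural induction. Labels given by (L1) and (L2) depend only on letters and on labels of arguments at the same or earlier positions, so these cases are immediate.

Let $\theta\in J$. Take $t>\max(r,T)$ so large that the arguments of $\theta$ are correctly labelled up to $\max(r,T)$. The labels of $\theta$ at positions $T,\dots,t-1$ are correct by (E2). Its earlier labels are then correct by (L3).

Let $\theta\notin J$. Choose a true event of $\theta$ at some $s\ge r$. For large $t$, the arguments of $\theta$ are correctly labelled up to $s$. The label of $\theta$ at $s$ is then correct by (E1), and its earlier labels are correct by (L3). ∎

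### 4.2 Constructing the LDBA

The initial part of the LDBA is $\mathcal H$, run with nothing frozen. On any letter $\sigma_T$, the automaton may choose a set $J\subseteq\mathcal U$ and enter the deterministic part. There it remembers $J$ and continues to run $\mathcal H$, with $J$ frozen from position $T$ on.

The deterministic part uses breakpoints, in the manner of Miyano and Hayashi [15]. It has two further tables $\mathit{old}_\theta$ and $\mathit{new}_\theta$ for each $\theta\in J$, both initially zero. On the letter $\sigma_t$, for $t\ge T$, it updates $\mathcal H$ and sets
$$\mathit{old}_\theta:=\mathit{old}_\theta\circ g_t,\qquad\mathit{new}_\theta:=(\mathit{new}_\theta\circ g_t)\vee E_{t,\theta}.$$
It then tests whether

1. every table $\mathit{old}_\theta$ is identically zero, and
2. every table $c_{t+1,\theta}$ is a constant $z_\theta$, and $\Phi(\sigma_0,z)=1$.

If both hold, time $t+1$ is a *breakpoint*. The automaton then sets $\mathit{old}_\theta:=\mathit{new}_\theta$ and $\mathit{new}_\theta:=0$, and an extra bit marks the resulting state as accepting.

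**Theorem 1.** *Every pLTL formula has an equivalent initial-deterministic LDBA with at most*
$$2^{2A+3}\prod_{\beta\in\mathcal P}B_{\kappa(\beta)}\prod_{\theta\in\mathcal U}B_{\kappa(\theta)}^5\ \le\ 2^{2A+3}B_k^{\,p+5u}$$
*states.*

*Proof.* Consider the run that chooses $J$ at time $T$. Let $t_1<t_2<\cdots$ be its breakpoints, and put $t_{-1}=t_0=T$. Suppose the test is made at time $t$, and let $j\ge0$ be greatest with $t_j<t$. By (1) and induction on $t$, at that moment

- $\mathit{old}_\theta(v)=1$ iff $\theta$ has an event in $[t_{j-1},t_j)$ in $\ell^{t,v}$, and
- $\mathit{new}_\theta(v)=1$ iff $\theta$ has an event in $[t_j,t)$ in $\ell^{t,v}$.

*Soundness.* Suppose there are infinitely many breakpoints. Evaluate the first test at time $t_{j+1}$ on the guess $\tau_{t_{j+1}}$. By (2), no member of $J$ has an event in $[t_{j-1},t_j)$ in $\ell^*$. These intervals cover $[T,\infty)$, so $\ell^*$ is the true labelling by Lemma 4. Since $c_{t,\theta}(\tau_t)=\ell^*_0(\theta)$, the constants in the second test are the truth values at position $0$. Thus $w\models\varphi$.

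*Completeness.* Suppose $w\models\varphi$, and choose $J$ and $T$ as in Lemma 5. Given $t_j$, apply that lemma with $r=t_j$. If no further breakpoint occurred, both tests would succeed for all large $t$, a contradiction. Hence the run is accepting.

*Size.* By the description above and Lemma 2, $\mathit{old}_\theta$ and $\mathit{new}_\theta$ have $\kappa(\theta)$ arguments. In NNF, they are monotone for strong $\theta$ and antitone for weak $\theta$. Each therefore takes at most $B_{\kappa(\theta)}$ values, and the number of states is at most
$$|\mathcal H|\Big(1+2^{u+1}\prod_\theta B_{\kappa(\theta)}^2\Big)\le3\,|\mathcal H|\prod_\theta B_{\kappa(\theta)}^3.$$
Lemma 3 and the buffer of Section 3.1 give the stated bound. ∎

Every table has at most $2^{k+1}$ entries. With subformulae shared in Lemma 1, each successor state can therefore be computed in time polynomial in $2^k$ and the length of $\varphi$.

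### 4.3 Guessing the Prefix

For formulae in NNF, we can replace the width by the binary width if we give up initial-determinism.

**Theorem 2.** *Every pLTL formula in NNF, of size $n$ and binary width $k^\circ$, has an equivalent LDBA with $2^{O(n^2+n\log M_{k^\circ})}$ states.*

*Proof.* Nothing is frozen in this proof, so $\tau_t$ is the vector of truth values at $t$. Let $\mathcal S_1$ consist of the weak until subformulae and all their subformulae. Put $\mathcal U_0=\mathcal U\setminus\mathcal S_1$. All members of $\mathcal U_0$ are strong.

*Construction.* The automaton starts with the usual non-deterministic tableau. It guesses the labels of $\mathcal U$ at successive positions, computes the other labels by (L1) and (L2), checks (L3), and checks $\Phi$ on the first letter. After $T\ge1$ letters, it can be in state $(\mu,v)$ exactly when $\mu$ is the vector of memory bits at $T$ in $\ell^{T,v}$, and the labels at $0$ in $\ell^{T,v}$ satisfy $\Phi$.

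Suppose $v$ vanishes on $\mathcal U_0$. For $\psi\in\mathcal S_1$, obtain $\psi'$ by two changes. Replace each outermost $\mathsf F$- or $\mathsf G$-subformula $\theta$ by the constant $v_\theta$. Make each remaining past subformula $\beta$ weak if $\mu(\beta)=1$, and strong otherwise. Let $\chi$ be the conjunction, over all $\theta$ with $v_\theta=1$, of
$$\theta'\ \text{ if }\theta\text{ is binary},\qquad\mathsf{GF}\xi'\ \text{ if }\theta=\mathsf F\xi,\qquad\mathsf G\psi'\ \text{ if }\theta=\mathsf G\psi.$$
From $(\mu,v)$, the automaton may continue as the LDBA of Theorem 1 for $\chi$.

*Soundness.* Suppose $w_T\models\chi$. We prove two claims by structural induction on $\psi\in\mathcal S_1$:

- (a) $(w_T,i)\models\psi'$ implies $(w,T+i)\models\psi$, for all $i$.
- (b) If $\psi\in\mathcal U$ and $v_\psi=1$, then $(w,T)\models\psi$.

Literals, constants and Boolean connectives are immediate. For a binary until, (a) follows by monotonicity, and (b) follows from (a) and the corresponding conjunct of $\chi$.

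For an $\mathsf F$- or $\mathsf G$-formula, both claims are trivial if $v_\psi=0$. Otherwise, its conjunct and (a) for its argument show that $\psi$ holds everywhere from $T$ on.

For a past formula, (b) for its until subformulae and Lemma 2 show that $\mu(\psi)$ is at most the true memory bit at $T$. Then (a) follows from (L2) by induction on $i$.

By (b), and since $v$ vanishes on $\mathcal U_0$, we have $v\le\tau_T$. Lemma 2 and the monotonicity of $\Phi$ now give $w\models\varphi$.

*Completeness.* Suppose $w\models\varphi$. Let $v^T$ be $\tau_T$ with the coordinates in $\mathcal U_0$ set to zero. By Lemma 2, the labels and memory bits of $\ell^{T,v^T}$ are correct on $\mathcal S_1$.

Moreover, if $\psi\in\mathcal S$ holds at $s$, then $\ell_s^{T,v^T}(\psi)=1$ for all large $T$. This follows by structural induction. A formula outside $\mathcal S_1$ is not a weak until, so its truth at $s$ is forced, through the rules, by the truth of its arguments at finitely many positions.

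Choose $T\ge1$ so large that this applies to all until formulae true at $0$, and that every $\mathsf F$- and $\mathsf G$-subformula has a constant truth value from $T$ on. The tableau then reaches a state $(\mu,v^T)$. For this state, structural induction gives $(w_T,i)\models\psi'$ iff $(w,T+i)\models\psi$, for all $\psi\in\mathcal S_1$. A formula $\mathsf F\xi$ that holds at $T$ holds forever, so $\xi$ holds infinitely often. Hence $w_T\models\chi$.

*Size.* There are at most $2^{p+u}$ pairs $(\mu,v)$. Each $\chi$ is in NNF, has at most $p$ past and $2u$ until subformulae, and has width at most $k^\circ+1$. Its LDBA has at most $2^{2A+3}M_{k^\circ}^{2(p+10u)}$ states, and the bound follows. ∎

In particular, $2^{O(n^2)}$ states suffice for NNF formulae in which no binary until lies properly inside a weak until.

## 5 From pLTL to DPA

We build the DPA directly on top of $\mathcal H$, with nothing frozen. We assume $u\ge1$, since otherwise the first $d+1$ letters decide the formula.

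### 5.1 Evaluating One Until Formula

Fix $\theta\in\mathcal U$, and list $\mathcal U_\theta$ as $\theta_1,\dots,\theta_r$ with subformulae first, so that $r=\kappa(\theta)+1$. We treat these formulae one at a time, much as Courcoubetis and Yannakakis [5] do for Markov chains.

By Lemma 2, $g_t$ induces a map on the guesses $\{0,1\}^i$ for the first $i$ formulae, and $E_{t,\theta_i}$ is a function on $\{0,1\}^{i-1}$. Bit strings of equal length are ordered lexicographically, and a dot denotes concatenation.

For each $y\in\{0,1\}^i$ with $1\le i\le r$, the automaton keeps a *register* $R_t(y)\in\{0,1\}^{r-i+1}$, initially zero. On the letter $\sigma_t$, it computes *signals* $o_t(y)\in\{0,1\}^{r-|y|+1}$ in order of decreasing $|y|$. For $|y|=r$, put $o_t(y)=c_{t+1,\theta}(y)$. For $x\in\{0,1\}^{i-1}$, put
$$o_t(x)=\begin{cases}1\cdot R_t(g_t(x\cdot0))&\text{if }E_{t,\theta_i}(x)=1,\\0\cdot o_t(x\cdot\mathrm{df}(\theta_i))&\text{otherwise.}\end{cases}$$
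For $y\in\{x\cdot0,\,x\cdot1\}$, the register is updated by
$$R_{t+1}(y)=\begin{cases}o_t(y)&\text{if }E_{t,\theta_i}(x)=1,\\\max\{R_t(g_t(y)),\,o_t(y)\}&\text{otherwise.}\end{cases}$$
Informally, a register holds the largest signal since the last event, and the next event reports it. The *output* for $\theta$ is $o_t(\epsilon)$.

**Lemma 6.** *The last bit of $\limsup_to_t(\epsilon)$ is $1$ iff $w\models\theta$.*

*Proof.* Let $\tau_t^i$ be the vector of truth values of $\theta_1,\dots,\theta_i$ at $t$, and put $O_t^i=o_t(\tau_{t+1}^i)$. By (2), $O_t^r$ is always the truth value of $\theta$ at $0$. It therefore suffices to show that $\limsup O^{i-1}$ is $\limsup O^i$ with one bit prepended.

Suppose $\theta_i$ has finitely many true events. By (E2), for large $t$ we have $\tau_{t+1}^i=\tau_{t+1}^{i-1}\cdot\mathrm{df}(\theta_i)$, and there is no event at $t$. Hence $O_t^{i-1}=0\cdot O_t^i$ for all large $t$.

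Suppose instead that $\theta_i$ has true events at $s_1<s_2<\cdots$. Put $\rho_t=R_t(\tau_t^i)$. Since $g_t(\tau_{t+1}^i)=\tau_t^i$, we have $\rho_{t+1}=O_t^i$ when $t$ is an event, and $\rho_{t+1}=\max\{\rho_t,O_t^i\}$ otherwise. Therefore
$$\rho_{s_{j+1}}=\max\{O_t^i:s_j\le t<s_{j+1}\}.$$
At an event $t$, with $x=\tau_{t+1}^{i-1}$, fact (E1) gives $g_t(x\cdot0)=g_t(x\cdot1)=\tau_t^i$. So $O_t^{i-1}=1\cdot\rho_t$ at events, while at all other times $O_t^{i-1}$ begins with $0$. Hence $\limsup O^{i-1}=1\cdot\limsup O^i$. ∎

We read the output as an integer below $K_\theta=2^{\kappa(\theta)+2}$. The registers for $\theta$ occupy $\sum_{i=1}^r2^i(r-i+1)<2K_\theta$ bits.

### 5.2 Constructing the DPA

We combine the outputs with a latest appearance record [9], in which only few orders are reachable. The *colors* are the pairs $(\theta,c)$ with $\theta\in\mathcal U$ and $0\le c<K_\theta$. Their number is
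$$K=\sum_\theta K_\theta\le\min\{2^{u+2},\,u2^{k+2}\}.$$
A step *hits* $(\theta,c)$ if the output for $\theta$ is at least $c$.

The automaton keeps a list of all colors. Initially, the colors of each $\theta$ appear in increasing order. In each step, let $h$ be the last position that holds a hit color, and let $Z$ be the set of the first $h$ colors. Let $z_\theta$ be the last bit of the largest $c$ with $(\theta,c)\in Z$. Such a $c$ exists, because $(\theta,0)$ is always hit.

The automaton moves the hit colors to the front, preserving their relative order. It stores the priority $2(K-h)$ if $\Phi(\sigma_0,z)=1$, and $2(K-h)+1$ otherwise.

**Theorem 3.** *Every pLTL formula with $u\ge1$ has an equivalent DPA with at most $u2^{k+3}$ priorities and at most*
$$2^{O(A+\min\{2^u,\ u2^k\log(2u)\})}\prod_{\beta\in\mathcal P}B_{\kappa(\beta)}$$
*states.*

*Proof.* Let $Z^*$ be the set of colors that are hit infinitely often. From some time on, only these colors are hit, and they occupy the first $|Z^*|$ positions. From then on $h\le|Z^*|$. Equality holds infinitely often, because the color at position $|Z^*|$ stays there until it is hit. Acceptance is therefore decided by the steps with $Z=Z^*$.

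The largest $c$ with $(\theta,c)\in Z^*$ is the limit superior of the outputs for $\theta$. By Lemma 6, the automaton accepts iff $w\models\varphi$.

Whenever a color of $\theta$ is hit, so are all its smaller colors. The list is thus always a shuffle of $u$ fixed chains, and the number $\Lambda$ of reachable lists is at most $u^K$. If we list $\mathcal U$ with subformulae first, the $i$-th chain has length $K_i\le2^{i+1}$. So we also have
$$\Lambda\le\prod_{i=1}^u\binom{K_1+\dots+K_i}{K_i}\le\prod_{i=1}^u2^{2^{i+2}}\le2^{2^{u+3}}.$$
The number of states is at most $2^A\cdot|\mathcal H|\cdot2^{2K}\cdot\Lambda\cdot2K$. The bound follows from Lemma 3 and from $\prod_\theta B_{\kappa(\theta)}^2\le2^{K/2}$. ∎

Again, a successor is computable in time polynomial in $2^k$ and the length of $\varphi$. Since $(p+1)2^u\le2^n$, the bounds of Theorems 1 and 3 are always $2^{O(2^n)}$.

**Corollary 1.** *For each constant $c$, realizability of pLTL formulae of size $n$ and width at most $c\log n$ is in EXPTIME.*

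*Proof.* The parity game obtained from the DPA has $N=2^{n^{O(1)}}$ vertices and $D=n^{O(1)}$ priorities. Such a game can be solved in time $N^{O(D)}$ [19]. ∎

## 6 Lower Bounds

### 6.1 Bounds for Both Types of Automata

Our first two families present a table and then query it, as in the doubly exponential lower bounds of [13, 18]. Repeating this forever forces the deterministic part of an LDBA to store the table.

**Lemma 7.** *Let $L\subseteq\Sigma^\omega$, and let $\mathcal G$ be a non-empty set of non-empty finite words with $\mathcal G^\omega\subseteq L$. Call a finite word $z$ bad if $\mathcal G^*z\Sigma^\omega\cap L=\emptyset$. Let $f_1,\dots,f_N$ be finite words. Suppose that for all $i\ne j$ there is a word $y$ such that one of $f_iy$ and $f_jy$ is in $\mathcal G$ and the other is bad. Then every LDBA and every DPA for $L$ has at least $N$ states.*

*Proof.* Call a state *dead* if no word is accepted from it. We first find a state $q$, reachable on a word of $\mathcal G^*$, from which the automaton is deterministic and no word of $\mathcal G^*$ leads to a dead state. In a DPA, the initial state will do.

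In an LDBA, let $q_1,\dots,q_m$ be the states of $Q_d$ that are reachable on words of $\mathcal G^*$. This set is closed under such words. Suppose that none of its states has the required property. Choose $z_1,\dots,z_m\in\mathcal G^*$ in turn, so that $z_1\cdots z_i$ leads from $q_i$ to a dead state. Let $z$ be $z_1\cdots z_m$ followed by a member of $\mathcal G$.

Successors of dead states are dead, so $z$ leads from every $q_i$ to a dead state. An accepting run on $z^\omega\in L$ would be in some $q_i$ after finitely many copies of $z$, and in a dead state one copy later. This is impossible, so $q$ exists.

If $f_i$ and $f_j$, with $i\ne j$, led from $q$ to the same state, then so would a member of $\mathcal G$ and a bad word. That state is not dead, which contradicts badness. ∎

To encode an *index* $j\in\{1,\dots,m\}$ we use $\lceil\log m\rceil$ variables. We write $\iota_j$ for the conjunction of literals which says that the index is $j$.

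**Proposition 1.** *For all $k\ge0$ and $p\ge1$, there is an $\mathsf X$-free formula of width $k$ and size at most $3k+3p+5$ whose LDBA and DPA need at least $2^{p2^k}$ states. It has $k+1$ until subformulae, $p$ past subformulae and $k+2+\lceil\log p\rceil$ variables. There is an NNF formula with the same parameters whose LDBA and DPA need at least $M_k^p$ states.*

*Proof.* We use variables $\mathsf{beg}$, $\mathsf{end}$, $x_1,\dots,x_k$, and an index in $\{1,\dots,p\}$. Put
$$
\begin{aligned}
\alpha_i&=\neg\mathsf{end}\ \mathsf U\ (\mathsf{end}\wedge x_i),&\mathsf{match}&=\textstyle\bigwedge_{i=1}^k(x_i\leftrightarrow\alpha_i),\\
\beta_j&=\neg\mathsf{beg}\ \mathsf S\ (\neg\mathsf{beg}\wedge\neg\mathsf{end}\wedge\iota_j\wedge\mathsf{match}),&\varphi&=\mathsf G\big(\neg\mathsf{end}\vee\textstyle\bigvee_{j=1}^p(\iota_j\wedge\beta_j)\big).
\end{aligned}
$$
The *entry* $(j,v)$ is the letter with index $j$, with values $v\in\{0,1\}^k$ on $x_1,\dots,x_k$, and with neither $\mathsf{beg}$ nor $\mathsf{end}$. The *query* $(j,v)$ is the same letter with $\mathsf{end}$ added.

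For a tuple $F=(F_1,\dots,F_p)$ of Boolean functions of $k$ variables, let $f_F$ be the letter $\{\mathsf{beg}\}$ followed by all entries $(j,v)$ with $F_j(v)=1$. A *block* is a word $f_F$ followed by one query $(j,v)$.

Throughout such a block, $\alpha_i$ has the value $v_i$. So $\beta_j$ holds at the query iff the block contains the entry $(j,v)$, that is, iff $F_j(v)=1$. This does not depend on the surrounding word. Let $\mathcal G$ consist of the blocks with $F_j(v)=1$; all other blocks are bad. Distinct tuples are separated by some query, so Lemma 7 gives $2^{p2^k}$ states.

For NNF, take $\mathsf{match}=\bigwedge_i(\neg x_i\vee\alpha_i)$ and use only monotone functions. Now $\beta_j$ holds at the query iff $F_j(v')=1$ for some $v'\le v$, which again means $F_j(v)=1$. There are $M_k^p$ such tuples. ∎

For fixed $k$, Theorems 1 and 3 give $p^{O(1)}B_k^p$ states on these formulae. The factor $B_k$ per past subformula is therefore exactly optimal.

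**Proposition 2.** *For every $m\ge1$, there is an NNF formula of width $0$ and size at most $4m+5$ whose LDBA and DPA need at least $2^{m^2}$ states.*

*Proof.* Take
$$\varphi=\mathsf G\bigwedge_{j=1}^m\big(x_j\vee\mathsf X^m\neg y\vee\mathsf X^{m+j}\neg z\big).$$
A block has positions $1,\dots,3m$, and begins with letters $\sigma_1,\dots,\sigma_m\subseteq\{x_1,\dots,x_m\}$. Its other letters are empty, except for $\{y\}$ at position $m+i$ and $\{z\}$ at position $m+i+j$, for some $i,j\in\{1,\dots,m\}$.

In a concatenation of blocks, the only requirement imposed by such a block is $x_j\in\sigma_i$. A block that fails this requirement is bad. Let $\mathcal G$ consist of the blocks that meet it, and apply Lemma 7 to the $2^{m^2}$ words $\sigma_1\cdots\sigma_m$. ∎

### 6.2 The Additional Cost of Parity

The logarithmic factor in Theorem 3 is also necessary. The counting argument below is that behind the minimality of Zielonka tree automata [3], specialized to our language.

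**Proposition 3.** *For every $k\ge1$ and every even $m\ge2$, there is a formula of width $k$ and size at most $3k+4m$ whose DPA need at least $(m!)^{2^{k-1}}$ states.*

*Proof.* We consider letters that encode a *level* in $\{0,1\}^{k-1}$ on the variables $x_1,\dots,x_{k-1}$, and an index in $\{1,\dots,m\}$. Levels are ordered lexicographically. For $1\le i<k$ and $1\le j\le m$, put
$$\theta_i=\mathsf F\Big(x_i\wedge\bigwedge_{h<i}(x_h\leftrightarrow\theta_h)\Big),\qquad\gamma_j=\mathsf{GF}\Big(\iota_j\wedge\bigwedge_{h<k}(x_h\leftrightarrow\theta_h)\Big).$$
Let $\varphi$ be a Boolean combination which says that an even number of the $\gamma_j$ hold.

For a non-empty set $Z$ of letters, let $\mathrm{top}(Z)$ be the set of its letters of greatest level. By induction on $i$, the truth value of $\theta_i$ is eventually the $i$-th bit of the greatest level that occurs infinitely often. So, if $Z$ is the set of letters occurring infinitely often, then $\varphi$ holds iff $|\mathrm{top}(Z)|$ is even.

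Call $Z$ *full* if it contains every letter below its greatest level. For full $Z$ we have $|\mathrm{top}(Z)|\equiv|Z|\pmod2$, since $m$ is even. If $|Z|\ge2$, deleting a letter of $\mathrm{top}(Z)$ therefore leaves a full set with the opposite verdict.

Fix a DPA for $\varphi$. A *$Z$-component* is a non-empty set of reachable states that is closed under the letters of $Z$ and strongly connected by them. It contains a $Z'$-component for every non-empty $Z'\subseteq Z$.

Let $Z$ be full, and let $\sigma,\sigma'\in\mathrm{top}(Z)$ be distinct. We claim that a $(Z\setminus\{\sigma\})$-component and a $(Z\setminus\{\sigma'\})$-component are disjoint. A common state would carry two loops whose sets of letters are exactly $Z\setminus\{\sigma\}$ and $Z\setminus\{\sigma'\}$. These loops have the same verdict, so their least priorities have the same parity. Their concatenation then has that verdict too. But its set of letters is $Z$, a contradiction.

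Hence, for full $Z$ with $|Z|\ge2$, a $Z$-component contains $|\mathrm{top}(Z)|$ disjoint components for full sets of size $|Z|-1$. Start with a component for the set of all letters, and iterate. Each of the $2^{k-1}$ levels contributes a factor $m!$. ∎

### 6.3 The Tight Bounds

**Theorem 4.** *Let $k\ge0$ and $n\ge16(k+1)$. Consider the pLTL formulae of size at most $n$ and width at most $k$, over any number of variables. The worst-case number of states of a smallest equivalent automaton is*

1. $2^{\Theta(n^2+n2^k)}$ *for LDBA;*
2. $2^{\Theta(n^2+n2^k/\sqrt{k+1})}$ *for LDBA, if the formulae are in NNF;*
3. $2^{\Theta(n^2+n2^k\log n)}$ *for DPA.*

*The implied constants are absolute. Items 1 and 2 also hold for initial-deterministic LDBA. For general LDBA, item 2 also holds with binary width in place of width.*

*Proof.* The upper bounds follow from Theorems 1–3, using $A\le n^2$ and $p+u\le n$.

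For the lower bounds, take $m=p=2\lfloor n/16\rfloor\ge\max\{2,n/16\}$. The formulae of Propositions 1–3 then have size at most $n$. Proposition 2 gives the term $n^2$, and Proposition 1 gives the second term in items 1 and 2. Proposition 3 gives the second term in item 3 when $k\ge1$; for $k=0$, that term is dominated by $n^2$. Finally, the larger of two exponents is at least half their sum. ∎

## 7 Conclusion

We have shown that translating pLTL to LDBA and DPA needs to be doubly exponential only in the width, and we have given matching lower bounds in terms of size and width for $n\ge16(k+1)$. Next operators are paid for by a buffer of recent letters, and each past operator by one truth table over the until formulae below it.

Two questions are not settled here. For DPA and formulae in NNF, our bounds on the exponent are $\Omega(n^2+n2^k/\sqrt{k+1})$ and $O(n^2+n2^k\log n)$. They do not match in general, since Proposition 3 negates temporal formulae. Our lower bounds also use a growing number of variables and count shared subformulae once. It would be interesting to know the exact dependence on the width over a fixed alphabet, or in terms of formula length.

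## References

1. R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *ACM Trans. Comput. Log.* 5(1), 2004.
2. S. Azzopardi, D. Lidell, N. Piterman. A direct translation from LTL with past to deterministic Rabin automata. *MFCS*, 2024.
3. A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of Muller conditions. arXiv:2011.13041.
4. A. Cimatti, L. Geatti, N. Gigante, A. Montanari, S. Tonetta. Reactive synthesis from extended bounded response LTL specifications. *FMCAD*, 2020.
5. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
6. R. Ehlers, A. Khalimov. A naturally-colored translation from LTL to parity and COCOA. arXiv:2410.01021.
7. J. Esparza, J. Křetínský, J.-F. Raskin, S. Sickert. From linear temporal logic and limit-deterministic Büchi automata to deterministic parity automata. *STTT* 24(4), 2022.
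8. J. Esparza, J. Křetínský, S. Sickert. A unified translation of linear temporal logic to ω-automata. *J. ACM* 67(6), 2020.
9. Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.
10. G. Hansel. Sur le nombre des fonctions booléennes monotones de n variables. *C. R. Acad. Sci. Paris* 262, 1966.
11. D. Kini, M. Viswanathan. Limit deterministic and probabilistic automata for LTL∖GU. *TACAS*, 2015.
12. D. Kini, M. Viswanathan. Optimal translation of LTL to limit deterministic automata. *TACAS*, 2017.
13. O. Kupferman, A. Rosenberg. The blow-up in translating LTL to deterministic automata. *MoChArt*, 2010.
14. D. Lidell, N. Piterman. New translations from LTL with past to LDBA and DPA. arXiv:2610.15479, 2026.
15. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.
16. A. Morgenstern, K. Schneider. Exploiting the temporal logic hierarchy and the non-confluence property for efficient LTL synthesis. *GandALF*, 2010. arXiv:1006.1408.
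17. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
18. S. Sickert, J. Esparza, S. Jaax, J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. *CAV*, 2016.
19. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200, 1998.
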